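# Forecasting rare exceedance events: exact minimax skill from binary and continuous observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warnings of extreme weather rely on the probability that a variable will cross a high threshold. This probability can be learned from the binary record of past exceedances or from the continuous observations. In a Gaussian location model, Baggio and Muzy (2026) found that the second approach reduces the squared error by a factor of order $p\ln(1/p)$, where $p$ is the event probability. Their calculation rests on the delta method and two approximations, and leaves its prefactors undetermined. We solve the problem for a linear signal with $d$ Gaussian covariates. As $p\to0$, uniformly in $d$ and in the sample size $N$, the minimax relative error over all forecasts is asymptotic to $1-e^{-\Delta}$, with an explicit $\Delta$ for each type of data. For fixed $d$ and large samples, the error ratio is asymptotic to $8p\ln(1/p)$, whatever the noise level. Binary data retain the full Brier skill exactly when $Np\gg d+\ln(1/p)$, so $Np\to\infty$ is not enough. For nonlinear signals, we give a condition under which the delta-method gain is one power of $p$, and show that the exponent can otherwise be arbitrarily small.

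## 1 Introduction

Early-warning systems are usually organized around thresholds, such as a critical wind speed or hourly rainfall. The most important thresholds are seldom crossed, so a training archive contains few events. One can fit a classifier to the exceedance indicators, or estimate the conditional law of the variable and integrate its tail. How much the first choice loses is a basic question in forecast design.

Direct estimation of rare-event probabilities has been studied mostly through logistic regression. Owen (2007) showed that, under extreme imbalance, the fit depends on the rare class only through its covariate mean. Wang (2020) showed that the number of events sets the convergence rate when the intercept diverges. For Gaussian covariates and balanced classes, Kuchelmeister and van de Geer (2023) and Chen and Mazumdar (2026) give finite-sample rates for the coefficients, and Clarté et al. (2022) give exact asymptotics when the dimension is proportional to the sample size. On the distributional side, the advantage of a normal model over a dichotomized outcome is classical (Suissa, 1991).

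The closest work is that of Baggio and Muzy (2026), hereafter BM, who use a location model inspired by Lerch et al. (2017). Let $\eta^2$ be the noise-to-signal ratio and $L=\ln(1/p)$. For the integrated squared errors of the binary and distributional approaches, their Eqs. (24)–(26) read

$$
\mathcal E_1\sim\frac{K_1}{N}\,p^{\frac{\eta^2}{2+\eta^2}}L^{-\frac1{2+\eta^2}},\qquad
\mathcal E_2\sim\frac{K_2}{N}\,p^{\frac{2+2\eta^2}{2+\eta^2}}L^{\frac{1+\eta^2}{2+\eta^2}},\qquad
\frac{\mathcal E_2}{\mathcal E_1}\sim\frac{K_2}{K_1}\,pL. \tag{1}
$$

These formulas concern two particular estimators, assumed asymptotically normal with negligible bias, in the regime $Np\to\infty$. They also use a factorization of the Fisher matrix, and replace two local variance functions by constants $V_1,V_2$ that are fitted to simulations.

Here we remove these assumptions and approximations for a linear signal. We determine the error of the best possible forecast, with its constant, for every sample size and dimension. This includes regimes where the delta method fails, and the case of unknown noise variance. We also examine (1) for nonlinear signals, keeping the exact Fisher matrices.

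Section 2 sets up the problem, Section 3 states and interprets the results, and Section 4 concludes. The proofs are in Appendices A–C.

## 2 Statement of the problem

### 2.1 Exceedances in a Gaussian location model

Let $X$ have the standard normal law $\gamma$ on $\mathbb R^d$, and let

$$
Y=a+\beta^\top X+\sigma\varepsilon,
$$

where $\varepsilon$ is an independent standard normal variable. The latent signal is then exactly Gaussian, with standard deviation $s=|\beta|$, and $\eta=\sigma/s$. Write $\theta=(a,\beta,\sigma)$. For a known threshold $Q$, put $I=\mathbf 1\{Y\ge Q\}$ and

$$
\sigma_Y^2=s^2+\sigma^2,\qquad v=\frac{\beta}{\sigma_Y},\qquad r=|v|^2=\frac1{1+\eta^2},\qquad q=\frac{Q-a}{\sigma_Y}.
$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The event probability is $p=\Phi(-q)$, so $q^2\sim2L$ as $p\to0$. The quantity to be forecast is

$$
P(x)=P_{q,v}(x)=\Phi(z(x)),\qquad z(x)=\frac{v^\top x-q}{\sqrt{1-r}}.
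$$

We often use $\lambda(t)=\phi(t)/\Phi(-t)$. It satisfies $0<\lambda'<1$ and $\tfrac12<\lambda(0)<1$. As $t\to\infty$, $\lambda(t)=t+O(1/t)$ and $\lambda'(t)\to1$.

### 2.2 Classes of forecasts

A forecast is a function $\widehat P:\mathbb R^d\to[0,1]$ computed measurably from $N$ independent observations. We place no restriction on its form and distinguish three classes:

- $\mathcal M_1$ uses only the pairs $(X_i,I_i)$.
- $\mathcal M_2$ uses the pairs $(X_i,Y_i)$, with $\sigma$ known, as in BM.
- $\mathcal M_3$ uses the pairs $(X_i,Y_i)$, with $\sigma$ unknown.

Fix $0<r_-<r_+<1$. For a nominal level $q_0$, let $\Theta(q_0)$ be the set of parameters with $|q-q_0|\le1$ and $r_-\le r\le r_+$. For $\mathcal M_2$, all parameters are understood to share the known $\sigma$.

### 2.3 Forecast verification

With $\|\cdot\|$ the norm of $L^2(\gamma)$, the error and relative error are

$$
\mathcal E=\mathbb E_\theta\|\widehat P-P\|^2,\qquad R(\widehat P,\theta)=\mathcal E/\|P\|^2 .
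$$

The zero forecast has $R=1$. The Brier skill score is $\mathrm{BSS}=(\|P\|^2-p^2-\mathcal E)/(p(1-p))$. Appendix A1 recovers the tail formula used by BM,

$$
\|P\|^2\sim\frac{(1+r)^2}{\sqrt{1-r^2}}\,(4\pi L)^{-\frac r{1+r}}\,p^{\frac2{1+r}}. \tag{2}
$$

In particular, $p^2=o(\|P\|^2)$. A forecast therefore retains the fraction $1-(1+o(1))R$ of the skill of the ideal forecast $P$.

## 3 Theoretical analysis of the Gaussian location model

### 3.1 Minimax errors and their effect on skill

Define $\Delta_k=A_k+B_k$, where

$$
A_k=\frac{d}{(1+r)^2N_k},\qquad B_k=\frac{\kappa_k\,q^2}{(1+r)^4N_k},
$$

with

| Class | $N_k$ | $\kappa_k$ |
|---|---|---|
| $\mathcal M_1$ | $Np$ | $r(1-r)$ |
| $\mathcal M_2$ | $N/((1-r)q^2)$ | $4r$ |
| $\mathcal M_3$ | $N/((1-r)q^2)$ | $(1+7r)/2$ |

The term $A_k$ is the cost of learning the direction of the signal. The term $B_k$ is the cost of extrapolating along that direction.

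**Theorem 1.** *Let $k\in\{1,2,3\}$ and $\epsilon>0$. There is $q_\epsilon$, depending only on $\epsilon$ and $r_\pm$, such that the following holds for all $q_0\ge q_\epsilon$, $N\ge1$ and $d\ge1$.*

*(i) The forecast $\widehat P_k\in\mathcal M_k$ of Section 3.2, with $M$ large enough in terms of $\epsilon$ and $r_\pm$, satisfies*

$$
R(\widehat P_k,\theta)\le(1+\epsilon)\big(1-e^{-\Delta_k(\theta)}\big)\qquad\text{for all }\theta\in\Theta(q_0).
$$

*(ii) For every $\theta_0\in\Theta(q_0)$ and every $\widehat P\in\mathcal M_k$, there is a parameter $\theta$ with*

$$
R(\widehat P,\theta)\ge(1-\epsilon)\big(1-e^{-\Delta_k(\theta_0)}\big).
$$

*It can be chosen so that $q$ and $r$ are within $\epsilon$ of their values at $\theta_0$, and $|\Delta_k(\theta)/\Delta_k(\theta_0)-1|\le\epsilon$.*

Consequently, uniformly in $N$ and $d$,

$$
\inf_{\widehat P\in\mathcal M_k}\ \sup_{\theta\in\Theta(q_0)}\frac{R(\widehat P,\theta)}{1-e^{-\Delta_k(\theta)}}\longrightarrow1\qquad(q_0\to\infty).
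$$

We call $\mathcal E_k^\star=(1-e^{-\Delta_k})\|P\|^2$ the optimal error, always in this minimax sense. The next statement follows by substitution, using

$$
\frac{\Delta_k}{\Delta_1}=(1-r)\,q^2p\;\frac{(1+r)^2d+\kappa_kq^2}{(1+r)^2d+\kappa_1q^2},\qquad k=2,3. \tag{3}
$$

**Corollary 2.** *Fix $\eta$, let $p\to0$, and let $N$ and $d$ vary arbitrarily.*

*(a) The optimal fraction of the ideal Brier skill is $e^{-\Delta_k}+o(1)$. For $\mathcal M_1$, it tends to one if and only if $Np\gg d+L$. For $\mathcal M_2$ and $\mathcal M_3$, it tends to one if and only if $N\gg L(d+L)$.*

*(b) Suppose $Np\gg d+L$. If $d\ll L$, then*

$$
\frac{\mathcal E_2^\star}{\mathcal E_1^\star}\sim8\,pL,\qquad \frac{\mathcal E_3^\star}{\mathcal E_1^\star}\sim(8+\eta^2)\,pL .
$$

*If $d\gg L$, both ratios are asymptotic to $\dfrac{2\eta^2}{1+\eta^2}\,pL$.*

*(c) If $Np\ll d+L$ and $N\gg L(d+L)$, then $\mathcal E_1^\star\sim\|P\|^2$ and $\mathcal E_2^\star/\mathcal E_1^\star\sim\Delta_2\gg pL$.*

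In regime (b), the optimal errors take the form (1) only if the two fitted constants of BM are replaced by

$$
V_1=\frac1{(1+r)^2}\Big[d+\frac{2r(1-r)L}{(1+r)^2}\Big],\qquad V_2=d+\frac{8rL}{(1+r)^2}.
$$

For fixed $d$, each error in (1) thus lacks a factor of order $L$, and these factors cancel in the ratio.

Regime (c) includes sequences with $Np\to\infty$. Along them, no method based on binary data can guarantee a positive fraction of the ideal skill, and the ratio law in (1) fails. What holds in every regime is an exchange rate between sample sizes: $N$ binary observations are worth $N\Delta_k/\Delta_1$ continuous ones, as given by (3).

### 3.2 Forecasts attaining the bound

Put $\bar r=(1+r_+)/2$. Call a pair $(q',v')$ *admissible* if $|q'-q_0|\le2$ and $|v'|^2\le\bar r$. Fix $M\ge1$ and let $\ell=(d+q_0^2)/M$. A hat on $A_k$, $B_k$ or $\Delta_k$ means evaluation at the estimates $(\hat q,\hat v)$ below.

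*Binary data.* Let $n$ be the number of exceedances and $\bar X_+$ the mean of their covariates. If $n\ge\ell$, set

$$
\hat q=-\Phi^{-1}(n/N),\qquad \hat v=\bar X_+/\lambda(\hat q),\qquad \hat c=\exp\big(-\hat A_1-\tfrac32\hat B_1\big).
$$

*Continuous data.* If $N\ge q_0^2\ell$, compute the least-squares estimates $(\hat a,\hat\beta)$. Let $\hat\sigma^2$ be $\sigma^2$ for $k=2$, and the unbiased residual variance for $k=3$. Let $(\hat q,\hat v)$ be the pair associated with $(\hat a,\hat\beta,\hat\sigma)$, and set $\hat c=\exp(-\tfrac32\hat\Delta_k)$.

In both cases, $\widehat P_k=\hat c\,P_{\hat q,\hat v}$ when the estimates are defined and admissible, and $\widehat P_k=0$ otherwise. Estimating an index direction by a covariate average is a standard device for Gaussian designs (Brillinger, 1982). The factor $3/2$ is the one known from estimating a log-normal median (Zellner, 1971).

### 3.3 Nonlinear signals

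Now let $Y=F(X)+\sigma\varepsilon$, with $\sigma$ known and $\mu=F(X)\sim\mathcal N(0,s^2)$, as in BM. Suppose both approaches fit the same smooth finite-dimensional family for $F$ by maximum likelihood. Let $g(X)$ be its parameter gradient at the truth. Put $z=(\mu-Q)/\sigma$ and $w(z)=\phi(z)^2/(\Phi(z)\Phi(-z))$. Before any further approximation, the delta-method errors are

$$
\mathcal E_k^\delta=\frac1N\operatorname{tr}(\Sigma\,\mathcal I_k^{-1}),\qquad
\Sigma=\mathbb E[\phi(z)^2gg^\top],\quad \mathcal I_1=\mathbb E[w(z)gg^\top],\quad \mathcal I_2=\mathbb E[gg^\top].
$$

**Proposition 3.** *Fix the family, assume that $\mathcal I_2$ is finite and positive definite, and let $p\to0$.*

*(a) Let $S(u)=\mathbb E[gg^\top\mid\mu=u]$. Suppose that $\|S(u)\|=O(e^{\epsilon u^2})$ uniformly on $\mathbb R$ for every $\epsilon>0$. Suppose also that the least eigenvalue of $\int_u^{u+1}S$ is at least $e^{-o(u^2)}$ as $u\to+\infty$. Then the three powers of $p$ in (1) are correct, up to factors $p^{o(1)}$.*

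*(b) If $X\sim\gamma$, the true $F$ is linear, and all polynomials of degree at most $m\ge1$ are fitted, then*

$$
\mathcal E_2^\delta/\mathcal E_1^\delta\sim8\,(4+4\eta^{-2})^{m-1}\,pL .
$$

*Each error exceeds its expression in (1) by a factor of order $L^m$.*

*(c) For every $b\in(0,1+\eta^{-2})$, some one-parameter family has $\mathcal E_2^\delta/\mathcal E_1^\delta=p^{b+o(1)}$.*

## 4 Conclusions

In the linear Gaussian model, the cost of thresholding can be computed exactly. Each type of data retains a fraction $e^{-\Delta}$ of the ideal Brier skill. Since the lower bound covers all forecasts, it also applies to classifiers that reweight or resample the events. The gain of one power of $p$ found by BM holds for optimal forecasts once the expected number of events is large compared with $d+\ln(1/p)$. Proposition 3 shows that this gain requires some condition on the family of signals.

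Theorem 1 assumes a linear signal, independent observations and a noise-to-signal ratio bounded away from zero and infinity. Its binary forecast uses the known covariate law, and we give no explicit value for $q_\epsilon$. For nonlinear signals, our results concern only the delta-method errors.

## Appendix A: Errors of the explicit forecasts

Throughout the appendices, $C$ denotes a constant that may change from line to line. It may depend on $r_\pm$ and on quantities declared fixed, but not on $N$, $d$ or $q$. Uniformity in Theorem 1 follows by considering arbitrary sequences of $(q_0,N,d,\theta)$ with $q_0\to\infty$, and passing to subsequences. We drop the index $k$ from $A$, $B$ and $\Delta$.

### A1 Distance between two exceedance functions

Let $H(q_1,q_2,\rho)$ be the probability that two standard normal variables with correlation $\rho$ exceed $q_1$ and $q_2$. Using two independent copies of the noise gives

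$$
\langle P_{q_1,v_1},P_{q_2,v_2}\rangle=H(q_1,q_2,v_1^\top v_2).
$$

Take $|q_i-q_0|\le2$ and $|\rho|\le\bar r$. Put $b_1=(q_1-\rho q_2)/(1-\rho^2)$ and define $b_2$ symmetrically. Both are of order $q_0$. If $\phi_2$ is the bivariate normal density, a change of variables gives

$$
H=\frac{\phi_2(q_1,q_2;\rho)}{b_1b_2}\int_0^\infty\!\!\int_0^\infty
\exp\Big(-t-u-\frac{t^2/b_1^2-2\rho tu/(b_1b_2)+u^2/b_2^2}{2(1-\rho^2)}\Big)dt\,du .
$$

The integral is a positive smooth function of $(1/b_1,1/b_2,\rho)$, equal to one at $(0,0,\rho)$. Together with $e^{-q^2}\sim4\pi Lp^2$, this proves (2). It also shows that $\Gamma=\ln H$ has the form

$$
\Gamma=-\frac{q_1^2-2\rho q_1q_2+q_2^2}{2(1-\rho^2)}-2\ln q_0+\Gamma_0\Big(\frac{q_1}{q_0},\frac{q_2}{q_0},\rho,\frac1{q_0}\Big),
$$

where $\Gamma_0$ has bounded first and second derivatives on the range considered. Hence, for $q=q_0+O(1)$ and $i=1,2$,

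$$
\Gamma_i=-\frac q{1+\rho}+O(1),\quad \Gamma_\rho=\frac{q^2}{(1+\rho)^2}+O(q),\quad
\Gamma_{12}=O(1),\quad\Gamma_{i\rho}=O(q),\quad\Gamma_{\rho\rho}=O(q^2). \tag{A1}
$$

Let $(q,v)$ be the true pair, $(q',v')=(q+\delta q,v+\delta v)$ an admissible pair, $P'=P_{q',v'}$, and $c\in[0,1]$. Define

$$
\mathcal L=\frac{\|cP'-P\|^2}{\|P\|^2},\qquad \zeta=q|\delta q|+q^2|v^\top\delta v|,\qquad \psi=q^2|\delta v|^2,\qquad
\xi_0=-\frac{q\,\delta q}{1+r}+\frac{q^2v^\top\delta v}{(1+r)^2}.
$$

**Lemma A1.** *We have*

$$
\mathcal L\le C\big[(1-c)^2+\zeta^2+\psi\big]e^{C(\zeta+\psi)}. \tag{A2}
$$

*Moreover, $\mathcal L=(ce^\xi-1)^2+c^2e^{2\xi}(e^\omega-1)$, where, as long as $\zeta+\psi$ stays bounded,*

$$
\xi=\xi_0+O(\zeta/q),\qquad \omega=\frac{\psi}{(1+r)^2}+O\big((\psi+\zeta^2)/q\big).
$$

*Proof.* The identity holds with $e^\xi=\langle P',P\rangle/\|P\|^2$ and $e^\omega=\|P'\|^2\|P\|^2/\langle P',P\rangle^2\ge1$. Since $\xi=\Gamma(q,q',r+v^\top\delta v)-\Gamma(q,q,r)$, (A1) gives $|\xi|\le C\zeta$ and the expansion of $\xi$.

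Let $(q_t,v_t)=(q+t\,\delta q,v+t\,\delta v)$, which is admissible for $0\le t\le1$. Then

$$
\omega=\int_0^1\!\!\int_0^1\partial_t\partial_u\Gamma(q_t,q_u,v_t^\top v_u)\,dt\,du .
$$

By (A1), the integrand is $\Gamma_\rho|\delta v|^2+O(D_tD_u)$, where $D_t=|\delta q|+q|v_t^\top\delta v|$. The bound $D_t\le|\delta q|+\sqrt\psi$ gives $\omega\le C(\psi+\delta q^2)$. Since $\delta q^2\le C\min(\zeta,\zeta^2)$, this yields (A2). The bounds $D_t\le(\zeta+\psi)/q$ and $v_t^\top v_u=r+O(\sqrt\psi/q)$ give the expansion of $\omega$. ∎

We now apply this with $(q',v',c)=(\hat q,\hat v,\hat c)$.

**Lemma A2.** *Suppose that $\Delta$ is bounded, that $(\hat q,\hat v)$ is admissible with probability tending to one, and that $\zeta=O_P(\sqrt\Delta)$. Suppose that, for a standard normal variable $Z$ and a deterministic $m\in[0,\Delta]$,*

$$
\xi_0=m+\sqrt B\,Z+o_P(\sqrt\Delta),\qquad \frac\psi{(1+r)^2}=A+o_P(\Delta),\qquad \ln\hat c=-m-A-\tfrac32B+o_P(\Delta). \tag{A3}
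$$

*Put*

$$
\Lambda=e^{2\sqrt BZ-A-3B}-2e^{\sqrt BZ-A-3B/2}+1 .
$$

*Then $\mathbb E\Lambda=1-e^{-\Delta}$ and $\mathbb E\Lambda^2=O(\Delta^2)$. If $\mathcal A$ is an event on which the estimates are admissible, and $\mathbb E[\mathcal L^2\mathbf 1_{\mathcal A}]=O(\Delta^2)$, then $\mathbb E[|\mathcal L-\Lambda|\mathbf 1_{\mathcal A}]=o(\Delta)$.*

*Proof.* With $u=\sqrt BZ-A-\frac32B$, we have $\Lambda=(e^u-1)^2+e^{2u}(e^A-1)$. The moment statements are Gaussian integrals. Lemma A1 and (A3) give $(\mathcal L-\Lambda)/\Delta\to0$ in probability. On $\mathcal A$, this ratio is bounded in $L^2$, so it tends to zero in $L^1$. ∎

Below, $M$ is fixed and $\mathcal A$ is the event on which the forecast equals $\hat cP_{\hat q,\hat v}$. Thus $R=\mathbb E[\mathcal L\mathbf 1_{\mathcal A}]+\Pr(\mathcal A^c)$.

### A2 Class $\mathcal M_1$

Given $n$, the covariates of the exceedances are independent copies of

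$$
vZ_++(\mathrm{Id}-vv^\top)^{1/2}W .
$$

Here $W\sim\gamma$, and $Z_+$ is an independent standard normal variable conditioned to exceed $q$. It has mean $\lambda(q)$ and variance $1-\lambda'(q)\to0$. Concavity of $\ln\Phi$ gives

$$
\mathbb Ee^{tZ_+}=e^{t^2/2}\,\Phi(t-q)/\Phi(-q)\le e^{t^2/2+t\lambda(q)} .
$$

Consequently, $U=\sqrt n\,(\bar X_+-\lambda(q)v)$ satisfies

$$
\mathbb E[e^{u^\top U}\mid n]\le e^{|u|^2/2},\qquad \mathbb E[e^{t|U|^2}\mid n]\le(1-2t)^{-d/2}\quad(0\le t<\tfrac12). \tag{A4}
$$

The second bound follows from the first by averaging over a Gaussian $u$.

Let $t_n=|\ln(n/Np)|$. When $|\hat q-q_0|\le2$, we have $q|\delta q|\le Ct_n$ and

$$
\delta v=\frac{U}{\sqrt n\,\lambda(\hat q)}+\Big(\frac{\lambda(q)}{\lambda(\hat q)}-1\Big)v,\qquad \frac{\lambda(q)}{\lambda(\hat q)}-1=O(|\delta q|/q). \tag{A5}
$$

On $\mathcal A$, therefore,

$$
\zeta\le C\Big(\frac{q|v^\top U|}{\sqrt n}+t_n\Big),\qquad
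\psi\le C\Big(\frac{|U|^2}n+\min(t_n,t_n^2)\Big),\qquad 1-\hat c\le C\,\frac{d+q^2}n .
$$

For $n\ge\ell$, the ratio $(d+q^2)/n$ is bounded, and $\ell\to\infty$. So (A2), (A4) and Hölder's inequality give

$$
\mathbb E[\mathcal L^2\mathbf 1_{\mathcal A}\mid n]\le C\Big(\frac{d+q^2}n+t_n^2\Big)^2e^{Ct_n}\,\mathbf 1\{n\ge\ell\}. \tag{A6}
$$

*Case $Np\le\ell/10$.* Since $\Pr(n=j)\le(eNp/j)^j$, (A6) yields

$$
\mathbb E[\mathcal L\mathbf 1_{\mathcal A}]\le C\sum_{j\ge\ell}\Big(\frac j{Np}\Big)^{C}\Big(\frac{eNp}j\Big)^j\le C\sum_{j\ge\ell}(e/10)^{j-C}\to0 .
$$

Hence $R\le1+o(1)$.

*Case $Np>\ell/10$.* Now $\Delta$ is bounded, $Np\to\infty$, and $1/(Np)=O(\Delta/q^2)$. On $\{n\ge1\}$, binomial tail bounds show that $e^{t_n}$ has bounded moments of every order. The same holds for $\sqrt{Np}\,t_n$, because $t_n\le e^{t_n}|n-Np|/(Np)$. Thus (A6) gives $\mathbb E[\mathcal L^2\mathbf 1_{\mathcal A}]=O(\Delta^2)$.

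The event $|n-Np|>Np/2$ has probability at most $2e^{-Np/12}=o(\Delta)$. On its complement, $\delta q=O(1/q)$, and $|\delta v|^2$ has expectation $O(\Delta/q^2)$ by (A5). By Markov's inequality, admissibility fails with probability $o(\Delta)$.

It remains to check (A3). We have $q\,\delta q=O_P((Np)^{-1/2})=o_P(\sqrt\Delta)$. Let $e=v/|v|$. The component of $U$ orthogonal to $e$ is standard normal, and

$$
e^\top U=\sqrt{1-r}\,Z+o_P(1),
$$

where $Z$ is the normalized sum of the variables $e^\top W$. It is standard normal and independent of $n$. Also $|U|^2=d+O_P(\sqrt d)=d+o_P(d+q^2)$. Substitution in (A5) gives $\zeta=O_P(\sqrt\Delta)$ and the first two relations of (A3), with $m=0$. The third holds because $\hat A/A$ and $\hat B/B$ tend to one in probability. Lemma A2 and the independence of $Z$ and $n$ now give

$$
R=\Pr(n\ge\ell)\,(1-e^{-\Delta})+\Pr(n<\ell)+o(\Delta).
$$

Thus $R\sim1-e^{-\Delta}$ if $Np\ge2\ell$, and $R\le1+o(1)$ in all cases.

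### A3 Classes $\mathcal M_2$ and $\mathcal M_3$

If $N<q_0^2\ell$, then $R=1$. Assume $N\ge q_0^2\ell$. Then $\Delta$ is bounded, $d/N\to0$ and $N/q^2\to\infty$. Choose units with $\sigma_Y=1$, so that $\beta=v$ and $\sigma^2=1-r$.

We use the standard distribution theory of least squares with Gaussian covariates:

- $\delta\beta=\hat\beta-\beta$ can be represented as $\sigma W/(\chi^2_{N-d})^{1/2}$, with $W\sim\gamma$ independent of the chi-square variable.
- For $k=3$, $\hat\sigma^2$ is independent of $\hat\beta$ and has the law of $\sigma^2\chi^2_{N-d-1}/(N-d-1)$.
- Given these estimates, $\delta a=\hat a-a$ is centered normal with variance $(\sigma^2+|\delta\beta|^2)/N$.

Let $\mathcal G$ be the event that $\chi^2_{N-d}\ge N/2$ and that $|\delta\beta|$, $|\delta a|$ and $|\hat\sigma^2-\sigma^2|$ are all at most $1/10$. Then $\Pr(\mathcal G^c)\le Ce^{-N/C}$. Since $\mathcal L\le\|P\|^{-2}\le e^{Cq^2}$, the contribution of $\mathcal G^c$ to $\mathbb E[\mathcal L^2\mathbf 1_{\mathcal A}]$ is $o(N^{-2})=o(\Delta^2)$.

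Put $D=2v^\top\delta\beta+|\delta\beta|^2+\hat\sigma^2-\sigma^2$. On $\mathcal G$, we have $|D|<1/2$ and

$$
\hat q=\frac{q-\delta a}{\sqrt{1+D}},\qquad \hat v=\frac{v+\delta\beta}{\sqrt{1+D}}. \tag{A7}
$$

Hence $\zeta+\psi\le CV$ and $\psi\le C(q^2|\delta\beta|^2+V^2/q^2)$, where

$$
V=q^2\big(|v^\top\delta\beta|+|\delta\beta|^2+|\hat\sigma^2-\sigma^2|\big)+q|\delta a| .
$$

Recall that $\Delta\asymp q^2(d+q^2)/N$. The normal and chi-square moment generating functions give, for fixed $j\ge1$,

$$
\mathbb E[V^j\mathbf 1_{\mathcal G}]=O(\Delta^{j/2}),\qquad
\mathbb E[(q^2|\delta\beta|^2)^j\mathbf 1_{\mathcal G}]=O(\Delta^j),\qquad
\mathbb E[e^{jV}\mathbf 1_{\mathcal G}]=O(1).
$$

Also $1-\hat c\le C\Delta$ on $\mathcal A$. By (A2), $\mathbb E[\mathcal L^2\mathbf 1_{\mathcal A}]=O(\Delta^2)$. Moreover, $\mathbb E[(\delta q^2+|\delta v|^2)\mathbf 1_{\mathcal G}]=O(\Delta/q^2)$, so $\Pr(\mathcal A^c)=o(\Delta)$.

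Expanding (A7) gives $\psi=q^2|\delta\beta|^2+o_P(\Delta)$ and

$$
\xi_0=\frac{q^2}{(1+r)^2}\Big[2v^\top\delta\beta+\tfrac12(\hat\sigma^2-\sigma^2)+\tfrac12|\delta\beta|^2\Big]+o_P(\sqrt\Delta).
$$

Here $q^2|\delta\beta|^2/(1+r)^2=A+o_P(\Delta)$. The first two terms in the bracket are independent and asymptotically normal. Their asymptotic variances are $4r(1-r)/N$ and, for $k=3$, $(1-r)^2/(2N)$. The total is $(1-r)\kappa_k/N$.

After coupling $\hat\sigma^2$ to a normal variable by the quantile transform, (A3) holds with $m=A/2$. Its last relation then reads $\ln\hat c=-\frac32\Delta+o_P(\Delta)$, which is our choice of $\hat c$. Lemma A2 yields $R\sim1-e^{-\Delta}$.

### A4 Proof of Theorem 1(i)

We have shown that $R\sim1-e^{-\Delta}$ when $Np\ge2\ell$ (for $k=1$) or $N\ge q_0^2\ell$ (for $k=2,3$). Otherwise $R\le1+o(1)$ and $\Delta\ge M/C_0$, where $C_0$ depends only on $r_\pm$. Therefore

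$$
\limsup\frac R{1-e^{-\Delta}}\le\frac1{1-e^{-M/C_0}} .
$$

Taking $M$ large proves the claim. ∎

## Appendix B: Lower bound for arbitrary forecasts

We hold the forecast point $x$ fixed and move the parameter in a direction that depends on $x$. This reduces the problem to one dimension, however large $d$ is.

### B1 An inequality along a chain

The next lemma averages the inequality of Hammersley (1950) and Chapman and Robbins (1951). Related Bayesian versions appear in Bobrovsky and Zakai (1976) and Takatsu and Kuchibhotla (2024).

**Lemma B1.** *Let $J\ge2$. Let $\mathbb P_0,\dots,\mathbb P_J$ be probability laws whose chi-square divergences satisfy $\chi^2(\mathbb P_{j+1}\|\mathbb P_j)\le\chi^2$. Let $f_j>0$ satisfy $f_{j+1}\ge gf_j$, where $g>1$. Put $t_j=\sqrt{2/J}\sin(\pi j/J)$, so that $\sum t_j^2=1$. Every bounded statistic $\hat f\ge0$ satisfies*

$$
\sum_{j=0}^Jt_j^2\,\mathbb E_j\big(\hat f/f_j-1\big)^2\ge\frac{(g-1)^2\cos^2(\pi/J)}{\chi^2+(g-1)^2+4\pi^2g/J^2}.
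$$

*Proof.* Let $1-b_j$ and $s_j$ be the mean and standard deviation of $\hat f/f_j$ under $\mathbb P_j$. Cauchy–Schwarz gives $\mathbb E_{j+1}\hat f-\mathbb E_j\hat f\le\chi f_js_j$. Since $\hat f\ge0$, it follows that

$$
g-1\le\chi s_j+gb_{j+1}-b_j .
$$

Multiply by $t_jt_{j+1}$ and sum, with $t_j=0$ outside $[0,J]$. As $\sum t_jt_{j+1}=\cos(\pi/J)$,

$$
(g-1)\cos(\pi/J)\le\sum_jt_j\big[\chi t_{j+1}s_j+(gt_{j-1}-t_{j+1})b_j\big].
$$

Apply Cauchy–Schwarz again, using

$$
\sum_j(gt_{j-1}-t_{j+1})^2=(g-1)^2+g\sum_j(t_{j+1}-t_{j-1})^2\le(g-1)^2+4\pi^2g/J^2. \qquad∎
$$

### B2 A family of alternatives

From now on, $q,r,p,A,B,\Delta$ refer to $\theta_0$. We first treat sequences along which $\Delta$ is bounded. Passing to a subsequence, let $\sqrt{A/\Delta}\to c_A$ and $\sqrt{B/\Delta}\to c_B$, so that $c_A^2+c_B^2=1$.

Choose the origin and units so that $Q=0$ and $\sigma_0=1$. Then $s_0=\sqrt{r/(1-r)}$ and $a_0=-q/\sqrt{1-r}$. Define

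$$
y_+=\sqrt r\,q,\qquad y_*=\frac{2\sqrt r\,q}{1+r},\qquad z_*=\frac{\sqrt{1-r}\,q}{1+r},\qquad \alpha=\big((1-r)q^2N_k\big)^{-1/2}.
$$

These satisfy

$$
a_0+s_0y_*=-z_*,\qquad y_*=2s_0z_*,\qquad z_*\alpha\sqrt d=\sqrt A .
$$

Since $\Delta$ is bounded, $\alpha=O(q^{-2})$ and $\alpha\sqrt d=O(1/q)$. Choose the velocity

$$
(\dot a,\dot s,\dot\sigma)=
\begin{cases}
\alpha\,(-y_+,1,0)/\sqrt{1-r},&k=1,\\
\alpha\,(0,1,0),&k=2,\\
\alpha\,(0,y_*,z_*/2)/\sqrt{y_*^2+z_*^2/2},&k=3.
\end{cases}
$$

In each case, substitution gives

$$
\dot z_*:=\dot a+\dot sy_*+\dot\sigma z_*=\sqrt B/z_*\asymp q\alpha .
$$

Fix a large $T$ and consider the parameters

$$
\theta(\tau,e)=\big(a_0+\tau\dot a,\ (s_0+\tau\dot s)e,\ 1+\tau\dot\sigma\big),\qquad|\tau|\le T^2,\quad|e|=1 .
$$

On this family, $r(\theta)=r+O(\alpha)$ and $q(\theta)=q+O(q\alpha)$. For $k=1$, the derivative of $q(\theta)$ at $\tau=0$ is $\dot s\sqrt{1-r}\,(y_+-q\sqrt r)=0$. In that case $q(\theta)=q+O(q\alpha^2)$, so $p(\theta)\sim p$. The family therefore meets the closeness requirements of Theorem 1(ii).

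Write $x=ye+x_\perp$ with $x_\perp\perp e$, so that $z=(a+sy)/\sigma$. Uniformly on the family and for all $y$,

$$
\lambda(-z)=z_*+O(1+|y-y_*|),\qquad
\partial_\tau z=\frac{\dot a+\dot sy-\dot\sigma z}\sigma=\dot z_*+O\big(\alpha(1+|y-y_*|)\big). \tag{B1}
$$

Let $\nu_\theta(dx)=P_\theta(x)^2\gamma(dx)/\|P_\theta\|^2$. Then

$$
R(\widehat P,\theta)=\int\mathsf R(\theta,x)\,\nu_\theta(dx),\qquad \mathsf R(\theta,x)=\mathbb E_\theta\big(\widehat P(x)/P_\theta(x)-1\big)^2 .
$$

Under $\nu_\theta$, $x_\perp$ is standard normal on $e^\perp$. The log-density $f$ of $y$ satisfies $f''\le-1$. By (B1) and $y_*=2s_0z_*$, it also satisfies $f'(y_*)=2(s/\sigma)\lambda(-z)-y_*=O(1)$. Integration by parts gives

$$
1=-\mathbb E[(y-y_*)f'(y)]\ge\mathbb E(y-y_*)^2-C\,\mathbb E|y-y_*| ,
$$

so $\mathbb E(y-y_*)^2=O(1)$. Using (B1) again,

$$
\partial_\tau\ln\|P_\theta\|^2=2\int\lambda(-z)\,\partial_\tau z\;d\nu_\theta=(2+o(1))\sqrt B. \tag{B2}
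$$

### B3 A flow with the forecast point held fixed

Suppose first that $c_A>0$, which implies $d\ge q^2/C$. Let $\Omega$ be the law of $(\tau,e,x)$ when $\tau$ is uniform on $[-T^2,T^2]$, $e$ is independently uniform on the sphere, and $x\sim\nu_{\theta(\tau,e)}$. Let

$$
G=\Big\{\tau\le T^2-T,\quad|y-y_*|\le\sqrt q,\quad\big||x_\perp|^2/d-1\big|\le d^{-1/4}\Big\}.
$$

By Section B2, $\Omega(G)\ge1-1/T-o(1)$.

For fixed $x$, write $e=\cos\varphi\;x/|x|+\sin\varphi\;e'$, where $e'$ is a unit vector orthogonal to $x$. Then $y=|x|\cos\varphi$ and $|x_\perp|=|x|\sin\varphi$. For $0\le u\le T$, let $\Psi_u$ keep $(x,e')$ fixed and translate the other coordinates:

$$
(\tau,\varphi)\longmapsto\big(\tau+c_Bu,\ \varphi-c_A\alpha u/s_0\big).
$$

All estimates below are uniform over starting points in $G$ and over $u\in[0,T]$.

On $G$, $|x|=O(\sqrt d)$, so $y$ and $|x_\perp|$ change by $O(\alpha\sqrt d)=o(1)$ along the flow. In particular, $\varphi$ stays in $(0,\pi)$ and $dy/du=(1+o(1))\,c_A\alpha\sqrt d/s_0$. With (B1), this gives

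$$
\frac d{du}\ln P_\theta(x)=\lambda(-z)\Big(c_B\,\partial_\tau z+\frac s\sigma\frac{dy}{du}\Big)
=(1+o(1))\big(c_B\sqrt B+c_A\sqrt A\big)=(1+o(1))\sqrt\Delta. \tag{B3}
$$

For fixed $(x,e')$, the density of $\Omega$ in $(\tau,\varphi)$ is proportional to $P_\theta(x)^2\|P_\theta\|^{-2}\sin^{d-2}\varphi$. Since $\cot\varphi=y/|x_\perp|\sim2s_0z_*/\sqrt d$,

$$
\frac d{du}\ln\sin^{d-2}\varphi=-(2+o(1))\,c_A\sqrt A .
$$

Together with (B2) and (B3), this shows that the leading terms in the logarithmic derivative of the density cancel. The density thus changes by a factor $1+o(1)$ along the flow. Since $\Psi_u$ is a translation and $\mathsf R\ge0$,

$$
\int_G\mathsf R\circ\Psi_u\,d\Omega\le(1+o(1))\int\mathsf R\,d\Omega. \tag{B4}
$$

If $c_A=0$, fix $e$, omit the condition on $x_\perp$ from $G$, and translate only $\tau$. Then (B3) and (B4) follow in the same way from (B1) and (B2).

### B4 Divergence along the flow

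Put $h=\sqrt\Delta$. Let $\theta$ and $\theta'$ be the parameters at flow times $u$ and $u+h$, and let $e$ be the direction at $\theta$. Their differences satisfy

$$
(\delta a,\delta s,\delta\sigma)=c_Bh\,(\dot a,\dot s,\dot\sigma),\qquad
e^\top\delta\beta=\delta s+O(\alpha^2h^2),\qquad
|\delta\beta_\perp|=(1+o(1))\,c_A\alpha h. \tag{B5}
$$

We claim that the chi-square divergence $\chi_1^2$ between the laws of one observation satisfies

$$
\chi_1^2\le(1+o(1))\,h^2/N. \tag{B6}
$$

*Continuous data.* Here $\delta a=0$, $\alpha^2=1/N$ and $\dot s^2+2\dot\sigma^2=\alpha^2$. A Gaussian integration gives

$$
1+\chi_1^2=\frac{\sigma^2}{\sigma'\sqrt{2\sigma^2-\sigma'^2-2|\delta\beta|^2}} .
$$

Hence $\chi_1^2=(1+o(1))(|\delta\beta|^2+2\,\delta\sigma^2)=(1+o(1))\alpha^2h^2$, where $\delta\sigma^2=(\sigma'-\sigma)^2$. This proves (B6).

*Binary data.* Here $\sigma=1$. Put $\delta=\delta a+\delta\beta^\top X$. We use the two bounds

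$$
|\Phi(z+\delta)-\Phi(z)|\le|\delta|\,\phi(z)\,e^{|z\delta|},\qquad
\frac{w(z)}{\phi(z)}=\lambda(z)+\lambda(-z)\le|z|+2 .
$$

They give

$$
\chi_1^2=\mathbb E\,\frac{(\Phi(z+\delta)-\Phi(z))^2}{\Phi(z)\Phi(-z)}\le\mathbb E\big[\phi(z)(|z|+2)\,\delta^2e^{2|z\delta|}\big].
$$

For any pair $(q,v)$, completing the square shows that

$$
\phi(z(x))\,\gamma(dx)=\sqrt{1-r}\,\phi(q)\;\mathcal N(qv,\mathrm{Id}-vv^\top)(dx). \tag{B7}
$$

Apply this at $\theta$. Under the normal law on the right, $z$ has mean $-(1+o(1))q\sqrt{1-r}$ and variance at most one. By (B5), the normal variable $\delta$ has mean

$$
\delta s\,\big(q(\theta)\sqrt{r(\theta)}-y_+\big)+O(q\alpha^2h^2)=o(\alpha h)
$$

and variance

$$
(1-r(\theta))(e^\top\delta\beta)^2+|\delta\beta_\perp|^2=(1+o(1))\alpha^2h^2 .
$$

Since $q\alpha h\to0$, the factor $e^{2|z\delta|}$ tends to one in every $L^j$. Finally, $\phi(q(\theta))\sim qp$. Therefore

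$$
\chi_1^2\le(1+o(1))(1-r)q^2p\,\alpha^2h^2=(1+o(1))h^2/N .
$$

### B5 Proof of Theorem 1(ii)

For each starting point in $G$, apply Lemma B1 at the flow times $jh$, $0\le j\le J=\lfloor T/h\rfloor$. Take $\hat f=\widehat P(x)$, and let $f_j$ be the corresponding values of $P_\theta(x)$. By (B3), we may take $g=e^{(1-o(1))\Delta}$. By (B6), the divergence between the laws of the whole sample is

$$
(1+\chi_1^2)^N-1\le(1+o(1))(e^\Delta-1).
$$

Since $J^{-2}\le4\Delta/T^2$, the lemma gives

$$
\sum_jt_j^2\,\mathsf R\circ\Psi_{jh}\ge\big(1-C/T^2-o(1)\big)(1-e^{-\Delta})\qquad\text{on }G,
$$

with $C$ independent of $T$. Integrating over $G$ and using (B4),

$$
\sup_{\tau,e}R(\widehat P,\theta(\tau,e))\ge\int\mathsf R\,d\Omega\ge\big(1-C/T-o(1)\big)(1-e^{-\Delta}).
$$

Taking $T$ large proves the assertion for bounded $\Delta$.

If $\Delta\to\infty$, fix $K$ and enlarge the sample until $\Delta\to K$. A forecast may ignore the extra observations, so the bounded case gives a lower bound arbitrarily close to $1-e^{-K}$. The closeness requirements do not depend on $N$. Taking $K$ large completes the proof. ∎

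## Appendix C: Delta-method errors for nonlinear signals

We prove Proposition 3.

*(a)* Weighting the law of $\mu$ by $\phi(z)^2$ gives a multiple of a normal law with fixed variance and mean of order $q$. The total mass is $p^{2/(1+r)+o(1)}$. The upper bound on $S$ shows that the eigenvalues of $\Sigma$ are at most $p^{2/(1+r)+o(1)}$. Restricting the integral to a unit interval at the mean gives the matching lower bound.

Since $\tfrac12\le w(z)/\phi(z)\le|z|+2$, the same argument with the weight $\phi(z)$ shows that all eigenvalues of $\mathcal I_1$ are $p^{1+o(1)}$. As $\mathcal I_2$ is fixed,

$$
N\mathcal E_1^\delta=p^{\frac{1-r}{1+r}+o(1)},\qquad N\mathcal E_2^\delta=p^{\frac2{1+r}+o(1)} .
$$

These are the powers in (1).

*(b)* Let $K_m(x)$ be the sum of the squares of the orthonormal Hermite polynomials of degree at most $m$. Then $N\mathcal E_2^\delta=\mathbb E[\phi(z)^2K_m(X)]$. Write $x=ye+x_\perp$, with $e$ the true direction, and take $y_+$ and $y_*$ as in Section B2. The polynomial $K_m$ has degree $2m$, and its coefficient of $y^{2m}$ is $1/m!$.

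Put $\tilde x=((y-y_+)/\sqrt{1-r},\,x_\perp)$. Under the normal law in (B7), $\tilde x$ is standard normal and $w(z)/\phi(z)=q\sqrt{1-r}+O(1+|\tilde x|)$. In the Hermite basis of $\tilde x$, therefore, $\mathcal I_1/((1-r)q^2p)$ tends to the identity. The trace defining $\mathcal E_1^\delta$ does not depend on the basis, so

$$
N\mathcal E_1^\delta\sim\frac{\mathbb E[\phi(z)^2K_m(\tilde X)]}{(1-r)q^2p}.
$$

Under the normalized weight $\phi(z)^2$, $y$ is normal with mean $y_*$ and fixed variance, and $x_\perp$ is standard normal. Hence

$$
N\mathcal E_2^\delta\sim\frac{y_*^{2m}}{m!}\,\mathbb E\phi(z)^2,\qquad
N\mathcal E_1^\delta\sim\frac{(y_*-y_+)^{2m}}{m!\,(1-r)^{m+1}q^2p}\,\mathbb E\phi(z)^2 .
$$

The ratio follows from $y_*/(y_*-y_+)=2/(1-r)$ and $1/(1-r)=1+\eta^{-2}$. The comparison with (1) follows from $\mathbb E\phi(z)^2\asymp q^2\|P\|^2$ and (2).

*(c)* Take $d=1$, $X\sim\gamma$ and $\kappa<1$. Consider $F_t(x)=sx+te^{\kappa x^2/4}$, with true value $t=0$. For a one-parameter family, the error ratio is $\mathcal I_1/\mathcal I_2$. Here it equals $\mathbb E\,w((sU-Q)/\sigma)$, where $U\sim\mathcal N(0,1/(1-\kappa))$. The bounds on $w/\phi$ and the relation $Q^2\sim2(s^2+\sigma^2)L$ show that this is $p^{b+o(1)}$, with

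$$
b=\frac{1+\eta^2}{\eta^2+(1-\kappa)^{-1}} .
$$

As $\kappa$ ranges over $(-\infty,1)$, $b$ ranges over $(0,1+\eta^{-2})$. ∎
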